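# When Counting Is Enough for Certified Worst-Group Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-group regret of a binary classifier has a closed-form maximum over a box of label-count intervals, and this maximum certifies model selection under adaptive querying (Anonymous, 2026). We give a shorter proof of that theorem at full strength. The formula follows by eliminating all groups but one, which leaves two functions that increase together. Validity at every round follows by counting permutations, without a prior, an integral, or a martingale. Neither step invokes an outside theorem. The agreement-completion criterion is a special case. We also reprove the accompanying separation between one and two groups. One application each of Jensen's inequality and Cauchy–Schwarz replaces sequential change of measure and improves the agreement-query lower bound by a factor of at least eight.

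## 1 Introduction

A point on which all candidates agree adds the same amount to each candidate's risk in its group. This has no effect on a comparison of averages. It can reverse a comparison of worst-group risks, because different candidates may have different worst groups.

Anonymous (2026), called the *source paper* below, quantifies this effect. Its main result, Theorem 1, computes the largest regret over a confidence box and proves that the result is a valid certificate at all times. Its Proposition 1 decides when agreement labels can be skipped, and its Theorem 2 determines what they can cost. We keep this numbering and prove all three results.

The original proof of Theorem 1 has a statistical half and an optimization half. The first identifies a mixture of hypergeometric laws with a mixture of Bernoulli laws, evaluates a beta integral, verifies a supermartingale inequality, and invokes Ville's inequality. We replace these four steps with one count of permutations. The second proves an upper bound, evaluates a corner, and then reconciles the two different expressions obtained. We optimize in a different order and get the formula from two equalities.

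The complete proof of Theorem 1 is in Appendices A and B.1.

## 2 Related Work

**Agreement labels and exact certificates.** The certificate, its maximizing corner, the completion criterion, and the prediction patterns of our hard instances all come from the source paper. We know of no other proof of its Theorem 1. Rittler and Chaudhuri (2023, Example 1) showed that disagreement labels need not determine a worst-group comparison. Zhang and Zhou (2025) turned this observation into a lower bound for active multi-distribution learning. Kuboyama (2026) gives exact completion certificates for scores that are linear in the labels, where no maximum over groups arises. Balachandran (2026) obtains quadratic dependence on disagreement mass for auditing a model update, with a lower bound by change of measure.

**Sequential inference and counting.** The count intervals are those of Waudby-Smith and Ramdas (2020), whose proof uses a prior–posterior-ratio martingale. Our proof sums over first rejections, the idea underlying the inequality of Ville (1939) and Kraft's inequality for prefix codes. We bound the sum by the permutation method of Lubell (1966), using a discrete form of Bayes's billiard-table experiment. For lower bounds, the source paper relies on Kaufmann et al. (2016). We use the older method of Hoeffding (1953, 1960), which bounds the expected sample size at a third hypothesis lying between the two being tested. These techniques are classical, and we prove the cases we need. Our contribution is the shorter route they give to the source paper's results.

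## 3 Setting: Strata, Risks, and Count Intervals

A finite pool with fixed binary labels is divided into $G$ nonempty groups, and $M\ge2$ binary classifiers are fixed. A *stratum* $s$ is a nonempty class of points sharing a group and a prediction vector $(v_{s1},\dots,v_{sM})$. We write $s\in g$ when $s$ lies in group $g$. Let $N_s$ and $N_g$ be the sizes of the stratum and the group, and put $p_s=N_s/N_g$.

If a fraction $\theta_s$ of the labels in $s$ are positive, candidate $m$ has error rate $e_{sm}=v_{sm}+(1-2v_{sm})\theta_s$ there. Define the following functions of $\theta$:

$$R_{mg}=\sum_{s\in g}p_se_{sm},\qquad W_m=\max_gR_{mg},\qquad \mathrm{Reg}_m=\max_j\,(W_m-W_j).\tag{1}$$

The true vector of fractions is $\theta^\star$.

In each round the learner picks a stratum, possibly adaptively, and sees the label of a uniformly random unqueried point in it. Fix $\delta\in(0,1)$ and put $\alpha_s=\delta p_s/G$, so that $\sum_s\alpha_s=\delta$. After $n$ labels from $s$, of which $k$ are positive, a total $K\in\{0,\dots,N_s\}$ is *accepted* if

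$$E(K):=\frac{\binom{N_s}{n}}{(n+1)\binom Kk\binom{N_s-K}{n-k}}\le\frac1{\alpha_s}.\tag{2}$$

Otherwise it is *rejected*. A zero denominator means $E(K)=\infty$. Let $l_s$ and $u_s$ be the least and greatest accepted totals divided by $N_s$. The *count box* at round $t$ is $\mathcal B_t=\prod_s[l_s,u_s]$.

## 4 Exact Regret and Its Consequence for Agreement Labels

### 4.1 The certificate by elimination and counting

For a nonempty box $\mathcal B=\prod_s[l_s,u_s]$ of label fractions, set

$$L_{mg}=\min_{\mathcal B}R_{mg},\quad U_{mg}=\max_{\mathcal B}R_{mg},\quad B_{mjg}=\max_{\mathcal B}\,(R_{mg}-R_{jg}),\quad \underline W_j=\max_hL_{jh}.$$

**Theorem 1 (Exact and anytime-valid certificate; Anonymous, 2026).** *Put $C_{mm}=0$ and*

$$C_{mj}=\max_g\min\{B_{mjg},\,U_{mg}-\underline W_j\}\quad(j\ne m),\qquad C_m=\max_jC_{mj}.\tag{3}$$

*(a) On every nonempty box, $C_m=\max_{\theta\in\mathcal B}\mathrm{Reg}_m(\theta)$.*

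*(b) Let $C_m(t)$ be the value on $\mathcal B_t$. Under any acquisition rule, with probability at least $1-\delta$, we have $\mathrm{Reg}_m(\theta^\star)\le C_m(t)$ for all $m$ and $t$. Hence, for $\tau\ge0$, a rule that certifies $m$ only when $C_m(t)\le\tau$ has probability at most $\delta$ of ever certifying a candidate with regret above $\tau$.*

**Why the formula holds.** In $R_{mg}-W_j$, the coordinates outside group $g$ affect only $W_j$. Optimizing them first turns $W_j$ into $\max\{R_{jg},\underline W_j\}$. What remains is the minimum of two functions, both nondecreasing in the error rates of $m$. They can therefore be maximized together (Appendix B.1).

**Why the box covers.** Multiply the probability of an observed label word by $E$ at the true total. The population parameters cancel, leaving $k!(n-k)!/(n+1)!$. This is the probability of an event about a random permutation. Words at which rejection first occurs correspond to disjoint events, so these numbers sum to at most one (Appendix A).

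### 4.2 When do disagreement labels settle the choice?

An *agreement point* is one where all candidates predict alike. Suppose every other label is known. Let $d_{mg}$ be the contribution of these known labels to $R_{mg}$, and let $a_g$ be the fraction of agreement points in group $g$. A *completion* assigns labels to all agreement points.

**Proposition 1 (Completion criterion; Anonymous, 2026).** *The maximum regret of $m$ over completions is*

$$C_m^D=\max_{j,g}\min\Big\{d_{mg}-d_{jg},\ d_{mg}+a_g-\max_hd_{jh}\Big\}.\tag{4}$$

*It is attained by making the agreement predictions all wrong in one group and all right elsewhere. Thus some candidate has regret at most $\tau$ under every completion exactly when $\rho_D:=\min_mC_m^D\le\tau$. If $\rho_D>\tau$, any randomized selector that reads no agreement label and almost surely returns a candidate errs with probability at least $1/\min\{M,G\}$ on some completion.*

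This is Theorem 1(a) for one particular box, followed by averaging (Appendix B.2).

## 5 How Many Labels Does a Second Group Cost?

In the oracle model there are two candidates. The stratum masses are known, and each group has disagreement mass at most $q$. A query to a stratum of positive mass returns a fresh independent label.

A selector is *admissible* if, on every such instance, it stops almost surely and returns a candidate of regret at most $\tau$ with probability at least $1-\delta$. Let $T_G^*$ be the infimum, over admissible selectors, of the worst-case expected number of queries with $G$ groups.

**Theorem 2 (Separation; Anonymous, 2026, with sharper lower bounds).** *Let $0<q\le1/4$, $0<\tau\le q/4$, and $0<\delta\le1/10$. Then*

$$\frac{q^2}{16\tau^2}\log\frac1\delta\le T_1^*\le\Big\lceil\frac{2q^2}{\tau^2}\log\frac8\delta\Big\rceil,\qquad \frac1{64\tau^2}\log\frac1\delta\le T_2^*\le2\Big\lceil\frac2{\tau^2}\log\frac8\delta\Big\rceil.\tag{5}$$

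*Disagreement queries alone achieve the first upper bound, and uniform sampling in each group achieves the second. There is a two-group instance, depending only on $q$, on which every admissible selector makes at least $\log(1/\delta)/(64\tau^2)$ agreement queries in expectation.*

These bounds give $T_1^*=\Theta(q^2\tau^{-2}\log(1/\delta))$ and $T_2^*=\Theta(\tau^{-2}\log(1/\delta))$. The source paper also asserts that $\mathrm{kl}(1-\delta,\delta)/(512\tau^2)$ agreement queries are needed on one of a pair of instances. Any pair containing our instance has this property, since

$$\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta\le\log\frac1\delta .$$

**Why a tie is expensive.** Let one stratum be a fair coin, and arrange for the candidates to tie. Tilting the coin to mean $(1\pm b)/2$ makes one candidate or the other the only correct answer. For a transcript with $n$ tosses, the geometric mean of its two tilted probabilities is $(1-b^2)^{n/2}$ times its fair probability. Correctness forces these geometric means to have a small sum, so the expected number of fair tosses must be large (Appendix C).

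## 6 Discussion

The table lists what each argument replaces.

| Claim | Source paper | This paper |
|---|---|---|
| Coverage in one stratum | Mixture representation, beta integral, supermartingale check, Ville's inequality | One permutation count |
| Exact regret | Upper bound, corner value with a leave-one-group-out maximum, reconciliation, convention for $G=1$ | Two equalities |
| Completion criterion | A second attainment proof, then separate $1/G$ and $1/M$ bounds | Substitution and one average |
| Oracle lower bounds | Adaptive change of measure, data processing, two Bernoulli divergence estimates | Jensen and Cauchy–Schwarz for one coin |
| Oracle upper bounds | Two estimators | One estimator and a rescaling |

**Limitations.** The original optimization argument was already short, and ours reaches the same corner, so the saving in Theorem 1(a) is modest. The larger savings are in Theorem 1(b) and Theorem 2. The union bound over strata is unchanged. Our lower bound uses correctness on two instances and termination on a third, while the original uses only two instances. Admissibility supplies all three conditions. We do not revisit the source paper's experiments or its Propositions 2–4.

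## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-verified.

## A Coverage by Counting Permutations

**Lemma 1.** *If the labels of stratum $s$ are read in uniformly random order, its true total is ever rejected with probability at most $\alpha_s$.*

*Proof.* Drop the subscript $s$, and let $K$ be the true total. The labels begin with a given word $w$ of length $n$ containing $k$ ones with probability

$$P(w)=\frac{\binom Kk\binom{N-K}{n-k}}{\binom Nn\binom nk}.$$

By (2), the word $w$ rejects $K$ exactly when

$$P(w)<\alpha\,Q(w),\qquad\text{where}\quad Q(w)=\frac{k!\,(n-k)!}{(n+1)!}.$$

Let $F$ be the set of rejecting words with no rejecting proper prefix. The probability of ever rejecting is $\sum_{w\in F}P(w)\le\alpha\sum_{w\in F}Q(w)$.

Now shuffle the symbols $0,1,\dots,N$ uniformly, and form the word of length $N$ whose $i$th letter is $1$ exactly when $i$ precedes $0$. This word begins with $w$ with probability $Q(w)$: of the $(n+1)!$ orders of $0,\dots,n$, exactly $k!(n-k)!$ put the $k$ prescribed symbols before $0$ and the rest after it. It begins with at most one member of $F$, so $\sum_{w\in F}Q(w)\le1$. ∎

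*Remark.* The intervals are defined even when the true total is rejected. Classifying the $(n+1)$-subsets of $\{0,\dots,N\}$ by their $(k+1)$st smallest element gives $\sum_{K=0}^N\binom Kk\binom{N-K}{n-k}=\binom{N+1}{n+1}$. Thus $1/E(K)$ has average one over $K$, and some total is accepted.

## B Regret over a Box by Elimination

### B.1 Proof of Theorem 1

*(a)* Fix $m,j,g$, allowing $j=m$. Throughout the box,

$$W_j\ge\max\{R_{jg},\underline W_j\}.$$

Equality holds once each coordinate outside group $g$ is moved to minimize $e_{sj}$, because then $R_{jh}=L_{jh}\le\underline W_j$ for all $h\ne g$. This move changes neither $R_{mg}$ nor $R_{jg}$. That proves the first equality in

$$\max_{\mathcal B}\,(R_{mg}-W_j)=\max_{\mathcal B}\,\min\{R_{mg}-R_{jg},\ R_{mg}-\underline W_j\}=\min\{B_{mjg},\ U_{mg}-\underline W_j\}.\tag{6}$$

For the second, binary predictions make $e_{sm}-e_{sj}$ either identically $0$ or identically $2e_{sm}-1$. So maximizing each $e_{sm}$ with $s\in g$ maximizes both entries of the minimum at once.

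Taking the maximum of (6) over $g$ gives $\max_{\mathcal B}(W_m-W_j)=C_{mj}$, with both sides zero when $j=m$. Taking the maximum over $j$ gives (a).

*(b)* As in the source paper, generate the queries by shuffling each stratum independently in advance and revealing its next point whenever it is chosen. Whatever the acquisition rule, the labels seen in a stratum form a prefix of its shuffle. By Lemma 1 and $\sum_s\alpha_s=\delta$, with probability at least $1-\delta$ no true total is ever rejected. On that event $\theta^\star\in\mathcal B_t$ for all $t$, and (a) gives $\mathrm{Reg}_m(\theta^\star)\le C_m(t)$ for all $m$ and $t$. ∎

### B.2 Proof of Proposition 1

Fix the disagreement coordinates at their true values, and let each agreement coordinate range over $[0,1]$. This box contains every completion and has

$$L_{mg}=d_{mg},\qquad U_{mg}=d_{mg}+a_g,\qquad B_{mjg}=d_{mg}-d_{jg}.$$

The maximizer found for (6) has agreement error rate $1$ in group $g$ and $0$ elsewhere, so it is itself a completion. Maximizing (6) over $j$ and $g$ proves (4), the attainment claim, and the criterion.

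Now suppose $\rho_D>\tau$, and choose one such maximizing completion for each candidate. At most $\min\{M,G\}$ distinct completions are chosen, and every candidate has regret above $\tau$ on one of them. A selector that reads no agreement label has the same output law on all of them. Its error probabilities on these completions therefore sum to at least one, so one is at least $1/\min\{M,G\}$. ∎

## C The Oracle Separation from One Coin

### C.1 Cost at the fair coin

The next lemma is the symmetric case of the method of Hoeffding (1953).

**Lemma 2.** *Let $0<b\le1/2$ and $0<\delta\le1/10$. Suppose three instances $P_\sigma$, $\sigma\in\{-1,0,1\}$, differ only in one stratum, whose label mean is $(1+\sigma b)/2$. Suppose each of the two candidates has regret above $\tau$ under $P_1$ or under $P_{-1}$. Then, under $P_0$, every admissible selector queries that stratum at least $\log(1/\delta)/(4b^2)$ times in expectation.*

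*Proof.* Call this expectation $\mu$, and assume it is finite. Let $z$ range over the countably many finished transcripts, each listing the queries, the labels, and the output $\widehat m$. Termination gives $\sum_zP_0(z)=1$.

Suppose $z$ contains $n=n(z)$ labels from the special stratum, $k$ of them positive. The selector's choices and all other labels contribute the same factors to its probability under each instance. Hence

$$P_{\pm1}(z)=P_0(z)\,(1\pm b)^k(1\mp b)^{n-k}.$$

Apply Jensen's inequality, then this identity, then Cauchy–Schwarz to the transcripts with each output:

$$\begin{aligned}(1-b^2)^{\mu/2}&\le\sum_zP_0(z)(1-b^2)^{n(z)/2}=\sum_z\sqrt{P_1(z)P_{-1}(z)}\\&\le\sum_{m=1}^2\sqrt{P_1(\widehat m=m)\,P_{-1}(\widehat m=m)}\le2\sqrt\delta.\end{aligned}$$

The last step holds because each product has a factor at most $\delta$. Thus $\mu\log\frac1{1-b^2}\ge\log\frac1{4\delta}$. To finish, use $\log\frac1{1-b^2}\le\frac{b^2}{1-b^2}\le\frac43b^2$ and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, the latter being valid for $\delta\le1/8$. ∎

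### C.2 Lower bounds

**One group.** Give mass $1-q$ to predictions $(0,0)$, with label $0$. Give mass $q$ to predictions $(0,1)$, with label mean $(1+\sigma b)/2$ and $b=2\tau/q\le1/2$. Then $W_1-W_2=\sigma qb=2\sigma\tau$. Lemma 2 gives $T_1^*\ge q^2\log(1/\delta)/(16\tau^2)$.

**Two groups.** In each group, give mass $q$ to a disagreement stratum with label $0$. Its predictions are $(0,1)$ in group 1 and $(1,0)$ in group 2. The remaining mass has predictions $(0,0)$. Its label mean is $(1+\sigma b)/2$ in group 1, with $b=4\tau\le1/4$, and $1/2$ in group 2.

Put $a=(1-q)/2$ and $h=2\sigma(1-q)\tau$. Since $|h|\le q$,

$$W_1=\max\{a+h,\ a+q\}=a+q,\qquad W_2=\max\{a+h+q,\ a\}=a+q+h.$$

For $\sigma=\pm1$, the gap $h$ has sign $\sigma$ and size at least $3\tau/2$. Lemma 2 therefore forces at least $\log(1/\delta)/(64\tau^2)$ expected queries to the agreement stratum of group 1 under $P_0$. This instance depends only on $q$.

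### C.3 Upper bounds

We use the inequality of Hoeffding (1963): the mean of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$.

For $G\le2$, draw $n=\lceil2\tau^{-2}\log(8/\delta)\rceil$ labels from each group, choosing strata independently according to their known masses. With probability at least $1-\delta$, each of the at most four empirical risks is within $\tau/2$ of its true value. The candidate with the smaller empirical worst-group risk then has regret at most $\tau$. This proves the bound on $T_2^*$, and it uses no assumption on disagreement mass.

Now take one group with disagreement mass $d\le q$. If $d=0$, either candidate is optimal. Otherwise, each candidate's regret is $d$ times its regret under the distribution conditioned on disagreement. Running the same selector on that conditional distribution with tolerance $\tau/q$ proves the bound on $T_1^*$ using only disagreement labels. This completes the proof of Theorem 2. ∎
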